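# On the number of transitive bidirected graphs with a given underlying graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized stable set problem is posed on simple transitive bidirected graphs, and many of these can share one underlying graph. We show that, for every labelled underlying graph, their number is an explicit product of numbers of stable sets, indexed by the minimal separators of the complement. A multivariate form of the product reduces to Cayley's tree formula for complete graphs. For claw-free underlying graphs the bidirected graphs can be counted and sampled uniformly in polynomial time, while counting is #P-complete in general.

## 1 Introduction

Let $G=(V,E)$ be a finite simple undirected graph with $n$ vertices. A *bidirection* of $G$ puts a sign, plus or minus, at each end of each edge. An edge $uv$ with signs $s,t\in\{+1,-1\}$ at $u,v$ stands for the inequality

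$$s\,y_u+t\,y_v\le (s+t)/2,$$

and a 0–1-vector $y$ satisfying all these inequalities is a *solution*. Maximizing a linear function over the solutions is the *generalized stable set problem*. A bidirection is *transitive* if any two edges $vu$ and $uw$ with opposite signs at $u$ are accompanied by an edge $vw$ which repeats their signs at $v$ and $w$. It is *pure* if it has no $(-,-)$-edge. A *reflection* reverses all the signs at some set of vertices.

Johnson and Padberg [12] reduced every feasible system of such inequalities to one given by a transitive bidirection of a simple graph. Nakamura and Tamura [13] solved the generalized stable set problem in polynomial time on *claw-free bidirected graphs*, that is, on the transitive bidirections of claw-free graphs. They also observed that the number of solutions is the number of stable sets of $G$, whatever the signs. We ask how much freedom the signs have: *how many transitive bidirections does a given graph $G$ have, and how can all of them be constructed?* Denote their number by $T(G)$. Vertices are labelled throughout.

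The bidirections having only $(+,-)$-edges are orientations, and Gallai's theory [9] counts the transitive ones by a product of factorials. For bidirections in general, only totals seem to have been studied. Allen [1] determined asymptotically the number of Boolean functions defined by such systems. Bowles and Caminati [5] enumerated small event structures, which are the pure transitive bidirections in another language. By the duality in [4], our question also asks for the median graphs with a prescribed crossing graph, namely the complement of $G$. Closely related objects, called vertex types, occur in group theory [3]. Ardaiz Galé [2] expressed the Betti numbers of pure symmetric automorphism groups of right-angled Artin groups by numbers of "essential" vertex types. We know of no closed formula for any of these counts over an arbitrary fixed graph.

Our aim is to prove that every graph satisfies

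$$T(G)=\prod_{L}\Big(\,i(A_L)^{\,b_L-2}\prod_{C} i(A_L\cap C)\Big). \tag{1}$$

Here $L$ ranges over the minimal separators of the complement $\overline G$, the empty set being allowed, and $C$ over the $b_L$ full components of $\overline G-L$. The set $A_L$ consists of the vertices outside $L$ with no neighbor in $L$, and $i(U)$ is the number of stable sets contained in $U$, including the empty set.

Theorem 4.2 proves (1) together with a multivariate refinement, by a construction that produces each transitive bidirection once. Section 5 derives the algorithmic consequences for claw-free graphs and, using the theorems of [2], a product formula for the Betti numbers just mentioned. The shape of (1), one Cayley factor per minimal separator, has a precedent in the count of the clique trees of a chordal graph by Ho and Lee [10]. The subnormal series of Day and Wade [8] is a group-theoretic analogue of our construction. Neither result is used below.

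## 2 Signings and their solutions

In this section we allow more than two signs at a vertex. This is needed even for (1), because the solutions on a subgraph will later serve as signs.

Let $N(v)$ be the set of neighbors of $v$, and let $N[v]=N(v)\cup\{v\}$. The *co-components* of $U\subseteq V$ are the vertex sets of the components of $\overline G[U]$. Any two vertices in distinct co-components are adjacent in $G$. Put

$$I(U)=\sum_{S\subseteq U,\ S\text{ stable}}\ \prod_{v\in S}x_v .$$

Fix an integer $q_v\ge1$ for each vertex, and let $Q_v=\{0,\dots,q_v-1\}$. When the $q_v$ are given, $I(U)$ is evaluated at $x_v=q_v-1$.

A *half-edge* is an ordered pair $(u,v)$ of adjacent vertices. A *signing* $\sigma$ assigns to each half-edge a sign $\sigma_u(v)\in Q_u$. It is *transitive* if, for all $v,w\in N(u)$,

$$\sigma_u(v)\ne\sigma_u(w)\ \Longrightarrow\ vw\in E,\quad \sigma_v(w)=\sigma_v(u),\quad \sigma_w(v)=\sigma_w(u).$$

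This is equivalent to the following two conditions.

**(T1)** $\sigma_u$ is constant on each co-component of $N(u)$.

**(T2)** No triangle $u,v,w$ has both $\sigma_u(v)\ne\sigma_u(w)$ and $\sigma_v(u)\ne\sigma_v(w)$.

Let $T_q(G)$ be the number of transitive signings. A *solution* of $\sigma$ is a vector $X\in\prod_vQ_v$ such that every edge $uv$ has $X_u=\sigma_u(v)$ or $X_v=\sigma_v(u)$. We call $\sigma$ *pure* if the zero vector is a solution. When all $q_v=2$, reading $0$ as plus and $1$ as minus recovers the definitions of Section 1.

The first lemma extends the correspondence of [13, Lemmas 2.2–2.4].

**Lemma 2.1.** *A transitive signing of $G[U]$ has exactly $I(U)$ solutions. For $v\in U$, every solution of its restriction to $U-v$ extends to $U$.*

*Proof.* We may assume $U=V\neq\emptyset$ and use induction. Let $X$ be a solution on $V-v$, and let $F=\{u\in N(v)\mid X_u\ne\sigma_u(v)\}$. All $u\in F$ have the same sign $\sigma_v(u)$. Otherwise transitivity at $v$ would give an edge inside $F$ violated by $X$. Hence $X$ has one extension if $F\ne\emptyset$, and $q_v$ extensions if $F=\emptyset$.

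Every solution on $V\setminus N[v]$ becomes a solution on $V-v$ when we put $X_u=\sigma_u(v)$ for $u\in N(v)$. Indeed, consider an edge $uw$ with $u\in N(v)$ and $w\ne v$. Either $\sigma_u(w)=\sigma_u(v)=X_u$, or transitivity at $u$ gives $w\in N(v)$ and $\sigma_w(u)=\sigma_w(v)=X_w$. Thus exactly $I(V\setminus N[v])$ solutions on $V-v$ have $F=\emptyset$. The total is $I(V-v)+x_vI(V\setminus N[v])=I(V)$. ∎

Let $\beta$ be a pure transitive bidirection. Write $v<u$ if $\beta_u(v)=1$, in which case $\beta_v(u)=0$. By transitivity this is a partial order. On $D(u)=\{v\mid v<u\}$, join two vertices when they are nonadjacent in $G$ or comparable, that is, when they do not form a $(+,+)$-edge. The components of this auxiliary graph are the *branches* of $u$. Let $d_u(\beta)$ be their number, and put $x^{d(\beta)}=\prod_u x_u^{d_u(\beta)}$.

The *shadow* of a signing is the bidirection obtained by replacing every nonzero sign by $1$.

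**Lemma 2.2.** *A signing $\sigma$ is pure and transitive if and only if its shadow $\beta$ is pure and transitive and each $\sigma_u$ is constant on each branch of $u$.*

*Proof.* Purity is the same for $\sigma$ and $\beta$, so assume it.

Suppose that $\sigma$ is transitive. Then so is $\beta$, since $\beta_u(v)\neq\beta_u(w)$ implies $\sigma_u(v)\ne\sigma_u(w)$. If $v,w\in D(u)$ and $\sigma_u(v)\ne\sigma_u(w)$, then $vw$ is an edge with $\sigma_v(w)=\sigma_v(u)=0$ and $\sigma_w(v)=\sigma_w(u)=0$. Hence $\sigma_u$ is constant on branches.

Conversely, assume the conditions on $\beta$ and the branches, and let $\sigma_u(v)\ne\sigma_u(w)$. If both signs are nonzero, then $v$ and $w$ lie in distinct branches of $u$. So $vw$ is a $(+,+)$-edge, and the four signs at $v$ and $w$ in the triangle are all $0$. Otherwise we may assume $\sigma_u(v)\ne0=\sigma_u(w)$. Transitivity of $\beta$ gives $vw\in E$, $\beta_v(w)=\beta_v(u)=0$ and $\beta_w(v)=\beta_w(u)$. If the last two signs equal $1$, then $v<u<w$, so $v$ and $u$ lie in one branch of $w$. In either case $\sigma_w(v)=\sigma_w(u)$, and also $\sigma_v(w)=\sigma_v(u)=0$. ∎

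Fix a linear order of $V$, and let $m(u)$ be the first neighbor of $u$. We call $\sigma$ *normal* if $\sigma_u(m(u))=0$ for every non-isolated $u$. This normalization comes from [2, 11], and the next lemma is close to [2, Lemma 4.17].

**Lemma 2.3.** *A normal transitive signing is pure.*

*Proof.* Suppose that $\sigma_u(v)$ and $\sigma_v(u)$ are both nonzero. Since $\sigma_u(m(u))\ne\sigma_u(v)$, we have $m(u)\in N(v)$ and $\sigma_v(m(u))=\sigma_v(u)\ne0$. Thus $m(v)$ strictly precedes $m(u)$. By symmetry $m(u)$ strictly precedes $m(v)$, a contradiction. ∎

In particular, each reflection class of transitive bidirections contains exactly one normal member, and this member is canonical in the sense of [13]. We define two polynomials by summing over transitive bidirections:

$$P_G(x)=\sum_{\beta\text{ pure}}x^{d(\beta)},\qquad F_G(x)=\sum_{\beta\text{ normal}}x^{d(\beta)} .$$

**Lemma 2.4.** *At $x_v=q_v-1$ we have $P_G(x)\prod_vq_v=I(V)\,T_q(G)$. If $G$ has no isolated vertex, then also $F_G(x)\prod_vq_v=T_q(G)$.*

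*Proof.* By Lemmas 2.2 and 2.3, $P_G(x)$ counts the pure transitive signings and $F_G(x)$ the normal ones. For $c\in\prod_vQ_v$, the *shift* $\sigma+c$ adds $c_u$ modulo $q_u$ to all the signs at $u$. Shifts preserve transitivity, and $\sigma-c$ is pure exactly when $c$ is a solution of $\sigma$. By Lemma 2.1, each transitive signing is therefore a shift of a pure one in exactly $I(V)$ ways. If no vertex is isolated, it is a shift of a normal one in exactly one way. ∎

## 3 A basic idea for counting transitive signings

We will divide the half-edges into groups, so that signing one group amounts to signing a complete graph. We first settle that case.

**Lemma 3.1.** *For the complete graph on $\{1,\dots,b\}$,*

$$T_q(K_b)=q_1\cdots q_b\,\Big(1+\sum_{j=1}^b(q_j-1)\Big)^{b-2}.$$

*Proof.* Let $\beta$ be a pure transitive bidirection of $K_b$, and let $u<v$ and $u<w$ with $v\ne w$. If $\beta_v(w)=1$ then $w<v$. Otherwise transitivity at $v$ gives $\beta_w(v)=\beta_w(u)=1$, so $v<w$. Hence $<$ is the descendant order of a rooted forest, and incomparable vertices form $(+,+)$-edges.

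Conversely, every rooted forest defines a pure transitive bidirection in this way. For if $v<u$, and $w\neq u$ is not a descendant of $u$, then $w$ is either an ancestor of both $u$ and $v$ or incomparable with both.

The branches of a vertex are the subtrees of its children. Cayley's formula [15, Theorem 5.3.4] thus gives $P_{K_b}(x)=(1+\sum_jx_j)^{b-1}$. Since $I(V)=1+\sum_j x_j$, Lemma 2.4 completes the proof. ∎

Now let $G$ be arbitrary. For $C\subseteq V$, let $\partial C$ be the set of vertices outside $C$ which have a non-neighbor in $C$. For $L\subseteq V$, every co-component $C$ of $V\setminus L$ satisfies $\partial C\subseteq L$, and $C$ is *full* if $\partial C=L$. Let $\mathcal C_L$ be the set of full co-components, let $b_L=|\mathcal C_L|$, and let

$$A_L=\{v\in V\setminus L\mid N(v)\cap L=\emptyset\}.$$

A co-component of $V\setminus L$ which meets $A_L$ is full, so the members of $\mathcal C_L$ cover $A_L$. The minimal separators of $\overline G$ are the sets $L$ with $b_L\ge2$. We call $L$ a *level* if $b_L\ge2$ and $A_L\ne\emptyset$. The remaining minimal separators contribute the factor $1$ to (1).

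For a half-edge $(u,v)$, let $C(u,v)$ be the co-component of $N(u)$ containing $v$, and put $L(u,v)=\partial C(u,v)$.

**Lemma 3.2.** *A set $C$ is a co-component of $N(u)$ with $\partial C=L$ if and only if $C\in\mathcal C_L$ and $u\in A_L\setminus C$. Consequently, the levels are exactly the sets $L(u,v)$.*

*Proof.* Let $C$ be a co-component of $N(u)$, and let $L=\partial C$. Every vertex of $N[u]\setminus C$ is adjacent to all of $C$, so $L\cap N[u]=\emptyset$ and $u\in A_L\setminus C$. Since $\overline G[C]$ is connected and $\partial C=L$, we have $C\in\mathcal C_L$.

Conversely, if $C\in\mathcal C_L$ and $u\in A_L\setminus C$, then $C\subseteq N(u)\subseteq V\setminus L$. Hence $C$ is a co-component of $N(u)$.

Finally, such a pair $(u,C)$ exists exactly when $A_L\ne\emptyset$ and $b_L\ge2$, because the co-component of $V\setminus L$ containing $u$ is full. ∎

We call $L(u,v)$ the *level of* $(u,v)$. There are at most $2|E|$ levels, and they can be listed in polynomial time.

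**Lemma 3.3.** *If $u,v\in A_L$ are adjacent, then $L(u,v)\supseteq L$. Equality holds if and only if $u$ and $v$ lie in distinct members of $\mathcal C_L$.*

*Proof.* The set $C(u,v)\subseteq N(u)$ is disjoint from $L$. It contains $v$, which is nonadjacent to every vertex of $L$. Hence $L\subseteq\partial C(u,v)$. The statement on equality follows from Lemma 3.2. ∎

We call $(u,v,w)$ an *$L$-triple* if, for some $C\in\mathcal C_L$, we have $w\in C$, and $u,v$ are adjacent vertices of $A_L\setminus C$. An $L$-triple is a triangle. Its half-edges $(u,w)$ and $(v,w)$ have level $L$, while the levels of $(u,v)$ and $(v,u)$ contain $L$. The next lemma is the familiar observation on "shared components"; see [7, Lemma 2.1].

**Lemma 3.4.** *If $u,v,w$ is a triangle with $v\notin C(u,w)$ and $u\notin C(v,w)$, then $(u,v,w)$ is an $L(u,w)$-triple.*

*Proof.* Since $v\in N(u)\setminus C(u,w)$, we have $C(u,w)\subseteq N(v)$, and so $C(u,w)\subseteq C(v,w)$. By symmetry the two sets are equal. Now apply Lemma 3.2 to $u$ and to $v$. ∎

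Say that a triple $(u,v,w)$ is *violated* if $\sigma_u(v)\ne\sigma_u(w)$ and $\sigma_v(u)\ne\sigma_v(w)$. Under (T1), a violated triangle satisfies the hypothesis of Lemma 3.4. Therefore a signing with (T1) is transitive exactly when no $L$-triple is violated for any level $L$. The $L$-triples involve only the level $L$ and its supersets, so the signs can be chosen one level at a time.

## 4 Constructing all the transitive signings

List the levels as $L_1,\dots,L_r$ with $|L_1|\ge\dots\ge|L_r|$. Starting with no signs, perform the following steps for $L=L_1,\dots,L_r$ in turn.

**Step 1.** Write $\mathcal C_L=\{C_1,\dots,C_b\}$ and $A_j=A_L\cap C_j$. Let $M_j$ be the set of solutions of the signing already chosen on $G[A_j]$. If $A_j=\emptyset$, then $M_j$ consists of the empty vector.

**Step 2.** Choose a transitive signing $g$ of $K_b$ in which the set of signs at the vertex $j$ is $M_j$.

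**Step 3.** For all $j\ne l$, $u\in A_j$ and $w\in C_l$, let $\sigma_u(w)$ be the $u$-coordinate of the vector $g_j(l)$.

**Theorem 4.1.** *Whenever Step 1 is reached, all the half-edges of $G[A_j]$ have been signed, and they form a transitive signing. Every sequence of choices yields a transitive signing of $G$, and each transitive signing of $G$ arises from exactly one sequence.*

Define the polynomial

$$\Phi_G(x)=\prod_{L\text{ a level}}\Big(I(A_L)^{\,b_L-2}\prod_{C\in\mathcal C_L}I(A_L\cap C)\Big).$$

Our main theorem is the following.

**Theorem 4.2.** *For every graph $G$ and all positive integers $q_v$, we have $T_q(G)=\Phi_G(x)$ at $x_v=q_v-1$. In particular, (1) holds. Moreover, as polynomials,*

$$P_G(x)=\frac{I(V)\,\Phi_G(x)}{\prod_v(1+x_v)},\qquad F_G(x)=\frac{\Phi_G(x)}{\prod_v(1+x_v)},$$

*where the second identity assumes that $G$ has no isolated vertex.*

*Proof.* By Theorem 4.1 and Lemma 2.1, $|M_j|=I(A_j)$ whatever the earlier choices were. The sets $A_j$ partition $A_L$, and vertices in distinct sets are adjacent. Hence

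$$I(A_L)=1+\sum_j\big(I(A_j)-1\big). \tag{2}$$

By Lemma 3.1, Step 2 always has exactly $I(A_L)^{b-2}\prod_jI(A_j)$ choices. Theorem 4.1 now gives $T_q(G)=\Phi_G(x)$. By Lemma 2.4, the two identities hold at every nonnegative integral point, and therefore identically. ∎

It remains to prove Theorem 4.1.

*Proof of Theorem 4.1.* Call an assignment of signs to the half-edges of levels $L_1,\dots,L_k$ *$k$-good* if

- $\sigma_u$ is constant on each co-component $C$ of $N(u)$ with $\partial C\in\{L_1,\dots,L_k\}$, and
- no $L_h$-triple with $h\le k$ is violated.

The second condition is meaningful, because every level containing $L_h$ is among $L_1,\dots,L_h$. The empty assignment is $0$-good, and a $k$-good assignment restricts to a $(k-1)$-good one. By the end of Section 3, the $r$-good assignments are the transitive signings. Fix a $(k-1)$-good assignment and put $L=L_k$. It suffices to show that it signs each $G[A_j]$ transitively, and that Steps 2 and 3 produce each of its $k$-good extensions exactly once and nothing else.

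By Lemma 3.3, the level of a half-edge inside $A_j$ properly contains $L$, so this half-edge has been signed. Condition (T1) holds in $G[A_j]$, since a co-component of $N(u)\cap A_j$ lies in a co-component of $N(u)$. Suppose that a triangle $(u,v,w)$ in $A_j$ is violated. Then $v\notin C(u,w)$ and $u\notin C(v,w)$. By Lemma 3.4 it is a violated $L(u,w)$-triple, and $L(u,w)$ is an earlier level. This contradiction proves (T2), so the signing of $G[A_j]$ is transitive.

By Lemma 3.2, the half-edges of level $L$ are the pairs $(u,w)$ with $u\in A_j$, $w\in C_l$ and $j\ne l$. For these pairs $C(u,w)=C_l$. An extension satisfying the first condition is therefore the same as a family of vectors

$$g_j(l)\in\prod_{u\in A_j}Q_u\qquad(j\ne l),$$

read as in Step 3. There are two kinds of $L$-triples $(u,v,w)$ with $w\in C_l$.

- Both $u$ and $v$ lie in $A_j$, where $j\ne l$. Put $X=g_j(l)$. The triple is not violated exactly when $X_u=\sigma_u(v)$ or $X_v=\sigma_v(u)$. Thus no such triple is violated if and only if $g_j(l)\in M_j$.

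- We have $u\in A_j$ and $v\in A_h$, where $j,h,l$ are distinct. The triple is violated exactly when $g_j(h)$ and $g_j(l)$ differ at $u$, and $g_h(j)$ and $g_h(l)$ differ at $v$. Every vertex of $A_j$ is adjacent to every vertex of $A_h$, so $u$ and $v$ can be chosen independently. Thus some such triple is violated if and only if $g_j(h)\ne g_j(l)$ and $g_h(j)\ne g_h(l)$.

Hence the extension is $k$-good if and only if $g$ is a signing of $K_b$ with sign sets $M_1,\dots,M_b$ which satisfies (T2). Since (T1) is vacuous in a complete graph, these are precisely the choices in Step 2. ∎

For $G=K_n$ with $n\ge2$, the only level is $\emptyset$. We get $F_G(x)=(1+\sum_vx_v)^{n-2}$ and $T(G)=2^n(n+1)^{n-2}$.

For a triangle $abc$ with a pendant edge $ad$, there are two levels. The level $\{d\}$ has full co-components $\{b\}$ and $\{c\}$, and contributes $2\cdot2$ to (1). The level $\emptyset$ has full co-components $\{a\}$ and $\{b,c,d\}$, and contributes $2\cdot6$. Thus $T(G)=48$.

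As a check, summing $P_G(1,\dots,1)$ over all graphs on two, three and four labelled vertices gives $4$, $41$ and $916$. These are the numbers of event structures obtained by enumeration in [5].

## 5 Claw-free graphs and other consequences

We first determine the complexity of computing $T(G)$. Reductions are polynomial-time Turing reductions. For a class $\mathcal G$ closed under induced subgraphs, let $\mathcal G^\circ$ consist of the graphs which belong to $\mathcal G$ after a vertex adjacent to all their vertices is added.

**Theorem 5.1.** *If $\mathcal G$ is closed under induced subgraphs, then computing $T(G)$ for $G\in\mathcal G$ is equivalent to counting the stable sets of graphs in $\mathcal G^\circ$.*

*Proof.* Let $L$ be a level of $G\in\mathcal G$. Each $A_j$ lies in the neighborhood of any vertex of another member of $\mathcal C_L$, so $G[A_j]\in\mathcal G^\circ$. By (1) and (2), the numbers $i(A_j)$ determine $T(G)$ in polynomial time.

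Conversely, let $H\in\mathcal G^\circ$ be nonempty. As in (2), it suffices to treat each co-component, so assume that $\overline H$ is connected. Add a vertex $z$ adjacent to all of $H$, obtaining $H'$. Both $H$ and $H'$ belong to $\mathcal G$. By (T1) and (T2), a transitive bidirection of $H'$ consists of a transitive bidirection of $H$, one common sign at $z$, and a solution $(\sigma_u(z))_{u\in V(H)}$. By Lemma 2.1, $i(V(H))=T(H')/(2T(H))$. ∎

**Theorem 5.2.**

*(a) For claw-free graphs, and for $K_{1,t}$-free graphs with any fixed $t$, $T(G)$ can be computed in polynomial time. Given uniform random integers, a uniformly random transitive bidirection of such a graph can be generated in polynomial time.*

*(b) Computing $T(G)$ is #P-complete, even for graphs which become bipartite when one vertex is deleted.*

*(c) Counting the pure transitive bidirections is #P-complete, even for claw-free graphs.*

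*Proof.* (a) Each $A_j$ lies in a neighborhood, so its stable sets have fewer than $t$ vertices, and $i(A_j)\le(n+1)^{t-1}$. This gives the count. By Lemma 2.1, $M_j$ can be listed in polynomial time by adding the vertices of $A_j$ one at a time.

The number of choices in Step 2 does not depend on earlier choices. It therefore suffices to choose $g$ uniformly at each level. Number the elements of $M_j$ from $0$ to $|M_j|-1$, and put $R=1+\sum_j(|M_j|-1)$. Draw a word of $b-1$ independent letters, where the letter $0$ has probability $1/R$ and the letter $j\ge1$ has probability $(|M_j|-1)/R$. Decode it as the Prüfer code of a tree on $\{0,\dots,b\}$ rooted at $0$, and delete $0$. If $j$ has $d_j$ children, the resulting forest has probability $R^{1-b}\prod_j(|M_j|-1)^{d_j}$.

Give each branch of each $j$ an independent uniform nonzero sign. By Lemma 2.2 this is a uniform pure transitive signing of $K_b$. Finally apply a uniform shift. As in Lemma 2.4, each transitive signing arises from exactly $R$ pairs of a pure signing and a shift, so the result is uniform.

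(b) Counting the stable sets of a bipartite graph is #P-complete [14]. Apply Theorem 5.1.

(c) The number in question is $i(V)\,T(G)/2^n$. By (a), computing it for a claw-free graph is equivalent to computing $i(V)$. For line graphs this means counting matchings, which is #P-complete [16]. ∎

From now on all the variables are set equal to $z$. Thus $P_G(z)$ counts the pure transitive bidirections by their total number of branches.

**Corollary 5.3.** *A graph $G$ is claw-free if and only if $P_H(z)$ has only real zeros for every induced subgraph $H$ of $G$.*

*Proof.* Chudnovsky and Seymour [6] proved that the stable set polynomial of a claw-free graph has only real zeros. If $H$ is claw-free, then $P_H(z)$ divides a product of such polynomials, by Theorem 4.2. For the claw itself, $P_H(z)=1+4z+3z^2+z^3$. This cubic has a strictly positive derivative, and hence two non-real zeros. ∎

Finally we turn to groups. Let $G$ have no isolated vertex. Let $\Lambda$ be the right-angled Artin group generated by $V$, in which two generators commute when they are nonadjacent in $G$. Let $\Sigma\mathrm{PAut}(\Lambda)$ be the group of automorphisms sending each generator to a conjugate of itself, and let $\Sigma\mathrm{POut}(\Lambda)$ be its quotient by the inner automorphisms.

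In our notation, a *vertex type* [3] is a family of partitions $\tau_u$ of the sets $N(u)$ into unions of co-components, called *petals*. It is required that no edge $uv$ has intersecting petals $P\in\tau_u$ and $P'\in\tau_v$ with $v\notin P$ and $u\notin P'$. The *rank* is $\sum_u(|\tau_u|-1)$. A vertex type is *essential* if no other vertex type is obtained from it by splitting a petal of some $\tau_u$ which does not contain $m(u)$.

Ardaiz Galé [2, Theorems A and B] proved the following two statements. The group $H^k(\Sigma\mathrm{POut}(\Lambda);\mathbb Z)$ is free abelian, and its rank is the number of essential vertex types of rank $k$. The Poincaré polynomial of $\Sigma\mathrm{PAut}(\Lambda)$ is that of $\Sigma\mathrm{POut}(\Lambda)$ multiplied by $I(V)$.

**Corollary 5.4.** *If $G$ has no isolated vertex, then the Poincaré polynomials of $\Sigma\mathrm{POut}(\Lambda)$ and $\Sigma\mathrm{PAut}(\Lambda)$ are, respectively,*

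$$\frac{\Phi_G(z)}{(1+z)^n}\qquad\text{and}\qquad\frac{I(V)\,\Phi_G(z)}{(1+z)^n}.$$

*Proof.* Take any family of partitions $\tau_u$ of the sets $N(u)$. Give the part containing $m(u)$ the sign $0$, and give the other parts of $\tau_u$ distinct nonzero signs. The conditions for a vertex type are then exactly (T1) and (T2). By Lemmas 2.2 and 2.3, a vertex type is the same as a normal transitive bidirection $\beta$ together with a partition of each $D(u)$ into unions of branches.

Splitting a petal inside $D(u)$ leaves $\beta$ unchanged, so it is possible exactly when the petal contains at least two branches. Hence each normal $\beta$ gives exactly one essential vertex type, and its rank is $\sum_ud_u(\beta)$. The generating function of the essential vertex types is therefore $F_G(z)$. Theorem 4.2 and the theorems of [2] finish the proof. ∎

For $G=K_n$ the group $\Lambda$ is free, and we recover the polynomials $(1+nz)^{n-2}$ and $(1+nz)^{n-1}$ of Jensen, McCammond and Meier [11].
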